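# A Simpler Proof of the $O(m+n\sqrt{\log C})$ Bound for the Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Mehlhorn, Orlin and Tarjan showed that shortest paths from one source can be found in $O(m+n\sqrt{\log C})$ time with unit-cost arithmetic, in a directed network with $n$ nodes, $m$ arcs and integer arc lengths in $[0,C]$, where $C\ge 2$. Their proof, and the later proof by hot queues, run a bucket system and a Fibonacci heap side by side. We give a self-contained proof of the same deterministic bound that uses one structure and no Fibonacci heap. The nodes of a bucket are linked in threes, and the bucket is split once it has received enough insertions. A single inequality then bounds both the cost of finding a minimum and the cost of a split.

---

Let $G=(N,A)$ be a directed network with $n$ nodes, $m$ arcs and a source $s$. Each arc $(i,j)$ has an integer length $c_{ij}\in[0,C]$, where $C\ge2$, and $A(i)$ denotes the set of arcs leaving $i$. We seek a shortest path from $s$ to every node reachable from it. Logarithms are to base 2. We use the uniform model of computation: additions, subtractions, comparisons, shifts and memory accesses on integers of $O(\log(n+m+C))$ bits take unit time.

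Dijkstra's [1959] algorithm keeps a label $d(j)$ for each node, initially $0$ for $s$ and $\infty$ elsewhere. Let $T$ be the set of nodes whose labels are finite and not yet permanent. The algorithm repeatedly removes a node $i$ of least label from $T$ and makes that label permanent. For each $(i,j)\in A(i)$ with $d(i)+c_{ij}<d(j)$, it then lowers $d(j)$ to $d(i)+c_{ij}$ and records $i$ as the predecessor of $j$. The only results we assume are the standard facts about this method: a permanent label is never lowered, every finite label is the length of a simple path, and when $T$ becomes empty the predecessors give shortest paths to all reachable nodes.

Table 1 lists the relevant implementations. Costa, Castro and de Freitas [2025] give a fuller survey.

| Due to | Running time | Tools |
|---|---|---|
| Fredman and Tarjan [1987] | $O(m+n\log n)$ | Fibonacci heap |
| Ahuja et al. [1988] | $O(m+n\sqrt{\log C})$ | Two-level redistributive heap and a modified Fibonacci heap |
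| Cherkassky, Goldberg and Silverstein [1997] | $O(m+n\sqrt{\log C})$ | Multilevel buckets and a Fibonacci heap |
| Raman [1997] | $O(m+n(\log C)^{1/4+\epsilon})$ expected | Multilevel buckets and a randomized integer heap |
| Thorup [2004] | $O(m+n\log\log C)$ | Integer heap with constant-time decrease |

**Table 1.** Some implementations of Dijkstra's algorithm.

The last two bounds are smaller than ours, but need much heavier machinery. Recent bounds for real lengths, such as that of Duan et al. [2026], multiply $m$ by a growing factor and do not imply ours.

The simplest earlier proof that we know is the *hot queue* of Cherkassky, Goldberg and Silverstein. It copies the first nonempty bucket into a Fibonacci heap, keeps the two copies in step while the bucket is small, and expands the bucket when it becomes large. A complete proof along these lines includes the analysis of Fibonacci heaps, with their marks, cascading cuts, subtree-size lemma and amortized bounds. The hollow heap of Hansen et al. [2015] can be substituted. It avoids marks and cascades, but is still a second structure with its own size lemma and amortized analysis, and it introduces placeholder nodes.

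In this paper the buckets do the work of the heap. Each node of $T$ lies in exactly one list. When its label falls, the node leaves that list, some of its children take its place, and no ancestor is examined or repaired. There are no copies, marks, parent pointers, cascades or placeholder nodes, and we never estimate the size of a subtree. The whole analysis of the trees is one inequality (Lemma 2) and the observation that every list pushed on a stack is later popped.

Several ingredients are borrowed. Buckets go back to Dial [1969], and their refinement on demand to Denardo and Fox [1979]. The downward sequential search for a bucket is from Ahuja et al. Using comparisons until a bucket can pay for its own refinement is the idea of the hot queue. Linking by rank is done as in Fredman and Tarjan. Three-way links, and the replacement of a decreased node by a child, appear in Elmasry's [2010] violation heap, which then propagates rank changes upward. Hollow heaps avoid such propagation by leaving the highest-ranked children behind under a placeholder, and they bound ranks in terms of the number of operations. What we believe to be new is the stack of child lists, the proof of Lemma 2 that it permits, and the resulting merger of heap and buckets under one counter.

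## 1. The Bucket Forest and Dijkstra's Algorithm

### 1.1. Properties of the Bucket Forest

Let $K=\lceil\sqrt{\log C}\,\rceil$ and $L=2^K$, so that $L^K\ge C$. Every finite label is at most $(n-1)C$, and hence less than $nL^K$.

A *bucket* has a *range*, which is an interval of integers. The size of the range is the *width* of the bucket. The *top* bucket has range $[0,nL^K-1]$ and is *split* at the outset into $n$ subbuckets of width $L^K$. Any other bucket of width greater than 1 may later be split into $L$ subbuckets of equal width.

A split bucket $b$ keeps its subbuckets in an array. For $x$ in the range of $b$, a subtraction and a shift locate the subbucket $\mathrm{sub}(b,x)$ whose range contains $x$. The unsplit buckets not yet discarded form a list $Q$, in increasing order of range. The first of them is the *current* bucket.

The nodes stored in an unsplit bucket $b$ form a forest, whose roots are kept in a list $\mathrm{ROOTS}(b)$. The children of a node $j$ are divided among a **stack of lists**, some of which may be empty. The number of lists on this stack is $\mathrm{rank}(j)$. All lists are circular and doubly linked, with a header. Thus we can remove a node, or splice a whole list in beside it, in $O(1)$ time without knowing which list contains the node.

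Each bucket $b$ has a counter $\mathrm{count}(b)$, initially 0, of the insertions made into it. Each node $j$ has a pointer $\mathrm{home}(j)$ to a split bucket. We shall maintain three properties.

**B1. Range property.** Each $j\in T$ is stored in the bucket of $Q$ whose range contains $d(j)$, and this bucket is a subbucket of $\mathrm{home}(j)$.

**B2. Order property.** No node has a smaller label than its parent.

**B3. Rank property.** Every node outside the current bucket has rank 0.

### 1.2. Dijkstra's Algorithm Using Bucket Operations

Each iteration discards the current bucket, splits it, or makes one of its nodes permanent.

```
algorithm DIJKSTRA;
begin
    create the top bucket, and let Q list its n empty subbuckets;
    give each node j an empty stack, d(j) := ∞ and home(j) := top;
    d(s) := 0;  INSERT(s);
    while Q ≠ ∅ do
    begin
        b := the first bucket of Q;
        if ROOTS(b) = ∅ then discard b from Q
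        else if count(b) > L and width(b) > 1 then SPLIT(b)
        else begin
            i := FIND-MIN(b);  DELETE(i, b);     {d(i) is now permanent}
            for each (i, j) ∈ A(i) do
                if d(i) + c_ij < d(j) then
                begin
                    if d(j) < ∞ then CUT(j);
                    d(j) := d(i) + c_ij;  pred(j) := i;  INSERT(j);
                end;
        end;
    end;
end;
```

### 1.3. The INSERT, CUT, DELETE and SPLIT Operations

INSERT makes a node a root of the proper bucket. CUT removes a node from its list and leaves the top list of its stack in its place; the node keeps the rest of its stack. DELETE removes a root and turns all its children into roots.

```
procedure INSERT(j);
begin
    b := sub(home(j), d(j));
    while b is split do begin home(j) := b;  b := sub(b, d(j)) end;
    add j to ROOTS(b);  count(b) := count(b) + 1;
end;

procedure CUT(j);
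begin
    if rank(j) > 0 then pop the top list of j and splice it in beside j;
    remove j from the list that contains it;
end;

procedure DELETE(j, b);
begin
    remove j from ROOTS(b);
    while rank(j) > 0 do pop the top list of j and append it to ROOTS(b);
end;

procedure SPLIT(b);
begin
    declare b split, and replace it in Q by its L empty subbuckets;
    while ROOTS(b) ≠ ∅ do
        begin choose j ∈ ROOTS(b);  DELETE(j, b);  INSERT(j) end;
end;
```

### 1.4. The FIND-MIN Operation

To *link* three roots of equal rank, we choose one of least label, move the other two into a new list, and push that list on the stack of the chosen root. Its rank thereby rises by one.

```
procedure FIND-MIN(b);
begin
    if width(b) = 1 then return any node of ROOTS(b);
    while ROOTS(b) contains three nodes of equal rank do link them;
    return a node of least label in ROOTS(b);
end;
```

As a numerical example, suppose that $L\ge16$ and that the current bucket has received just ten nodes, with labels $21,22,\dots,29$ and $10$. We name nodes by their labels. FIND-MIN may link $(21,22,23)$, $(24,25,26)$, $(27,28,29)$ and then $(21,24,27)$. It returns node 10, which is deleted. Suppose that an arc from this node lowers the label 24 to 15. Table 2 shows the effect, with each stack written from bottom to top.

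| | Roots | Stack of 21 | Stack of 24 (later 15) | Stack of 27 |
|---|---|---|---|---|
| Before | 21 | {22, 23}, {24, 27} | {25, 26} | {28, 29} |
| After | 21, 15 | {22, 23}, {25, 26, 27} | no lists | {28, 29} |

**Table 2.** A CUT followed by an INSERT.

In the second list of node 21, one node of rank 1 has been exchanged for two of rank 0. The sum of $2^{\mathrm{rank}}$ over the list is unchanged. This is the quantity we track below.

## 2. Accuracy and Complexity of the Algorithm

**Lemma 1.** *The algorithm maintains B1–B3, and FIND-MIN always returns a node of least label in $T$.*

**Proof.** We use induction on the steps, treating a label change with its CUT and INSERT as one step, and likewise a SPLIT. By B1 and B2, FIND-MIN returns a node of least label in $T$. The run so far is therefore a run of Dijkstra's algorithm.

Links, the deletion of a permanent node, and the discarding of an empty bucket preserve B1–B3. So does SPLIT$(b)$, which puts every node of $b$, with rank 0, into the proper subbucket.

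Now let a node $i$, taken from the current bucket $b$, lower the label of $j$ from $x$ to $y$. Then $d(i)\le y<x$. The bucket $\mathrm{home}(j)$ is either the top bucket or was current earlier, so its range starts no later than that of $b$. Its range also contains $x$, unless $x=\infty$, in which case it is the top bucket. Either way its range contains $y$. Hence INSERT finds the unsplit bucket whose range contains $y$. This bucket is in $Q$, because all discarded ranges lie below $d(i)$.

If $j$ was stored in $b$, then $y$ lies between two numbers in the range of $b$. So $j$ returns to $b$, along with the descendants it keeps. Otherwise $j$ has rank 0 and moves alone. Thus B1 and B3 are preserved. The children that $j$ leaves behind become roots or children of its former parent, and $j$ becomes a root with a smaller label. Thus B2 is preserved. ∎

Define the *weight* of a node $j$ to be $2^{\mathrm{rank}(j)}$, and the weight of a set of nodes to be the sum of their weights.

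**Lemma 2.** *The nodes of an unsplit bucket $b$ have total weight at most $2\,\mathrm{count}(b)$.*

**Proof.** We first claim that the $r$-th list from the bottom of any stack has weight at most $2^r$. It is created with two nodes of rank $r-1$. While it remains on the stack, its members and their ranks change only when a member is cut. A member of rank $q$ is then replaced by nothing if $q=0$, and otherwise by its own $q$-th list, which by induction has weight at most $2^q$. This proves the claim.

Let $W(b)$ be the total weight of the nodes of $b$, **with roots counted twice**. We show that $W(b)\le2\,\mathrm{count}(b)$. Both sides start at 0, and there are four kinds of change.

1. *Three roots of rank $r$ are linked.* They contribute $3\cdot2^{r+1}$ before and $2^{r+2}+2\cdot2^r$ after. These amounts are equal.

2. *A root of rank $r$ is deleted.* This removes $2^{r+1}$. Its children become roots, which by the claim adds at most $2+4+\dots+2^r<2^{r+1}$.

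3. *A node of rank $r\ge1$ is cut and inserted again.* It returns to the same bucket as a root of rank $r-1$, and so contributes $2^r$. If it was not a root, it contributed $2^r$ before, and no other contribution changes. If it was a root, its contribution falls by $2^r$, while the members of its top list become roots and add at most $2^r$.

4. *A node of rank 0 is cut or inserted, apart from case 3.* Cutting it lowers $W(b)$. Inserting it adds 2 to $W(b)$ and 1 to $\mathrm{count}(b)$.

Since counters never decrease, the inequality persists in every case. ∎

**Lemma 3.** *A call of FIND-MIN that performs $\ell$ links takes $O(K+\ell)$ time and returns a node of rank at most $K+1$.*

**Proof.** In a bucket of width 1 no link is ever made, so all ranks are 0 and the call takes $O(1)$ time. In any other bucket, FIND-MIN is called only when $\mathrm{count}(b)\le L=2^K$. By Lemma 2, all ranks are at most $K+1$ throughout the call.

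Create $K+2$ empty slots, indexed by rank, and put the roots into their slots one at a time. Whenever a slot holds three roots, link them and pass the surviving root to the next slot. At most $2(K+2)$ roots remain at the end. Each link removes two roots, so there were at most $2(K+2)+2\ell$ at the start. The time bound follows. ∎

**Theorem 1.** *In the uniform model, algorithm DIJKSTRA finds shortest paths from $s$ to all reachable nodes of a directed network with integer arc lengths in $[0,C]$, $C\ge2$, in $O(m+n\sqrt{\log C})$ worst-case time.*

**Proof.** We bound each kind of work by $O(m+nK)$. Initialization takes $O(m+n+K)$ time, and scanning arcs and cutting nodes take $O(m)$ time.

*Insertions.* Each repetition of the loop in INSERT$(j)$ moves $\mathrm{home}(j)$ down to a split subbucket. The possible widths of such buckets are $L^K,L^{K-1},\dots,L$, so there are at most $K$ repetitions per node in the whole run. Every insertion made by SPLIT causes a repetition, and there are at most $m+1$ other insertions. The number of insertions is therefore
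$$I=\sum_b\mathrm{count}(b)\le m+1+nK,$$
and they take $O(m+nK)$ time.

*Splits.* When SPLIT$(b)$ is called, we have $L<\mathrm{count}(b)$, and by Lemma 2,
$$\sum_{j\text{ in }b}\bigl(1+\mathrm{rank}(j)\bigr)\le\sum_{j\text{ in }b}2^{\mathrm{rank}(j)}\le2\,\mathrm{count}(b).$$
Apart from its insertions, the call therefore takes $O(\mathrm{count}(b))$ time. Altogether, splits take $O(I)$ time, create at most $I$ buckets, and pop at most $2I$ lists.

*Iterations.* Each iteration of the main loop removes a bucket from $Q$ or makes a node permanent, so there are at most $2n+I$ iterations. At the end $Q$ is empty, and hence so is $T$. By Lemma 1 the output is correct.

*Minima.* By Lemma 3, finding and deleting the permanent nodes takes $O(nK)$ time plus $O(1)$ per link. Each link pushes one list, and all stacks are empty at the end, so the number of links equals the number of lists popped. Cuts pop at most $m$ lists, deletions of permanent nodes at most $n(K+1)$, and splits at most $2I$. Hence there are $O(m+nK)$ links.

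Since $K=\lceil\sqrt{\log C}\,\rceil$, the theorem follows. ∎

## 3. Conclusions and Research Issues

The proof uses one counter in two ways. While $\mathrm{count}(b)\le L$, ranks are $O(\log L)$ and minima are cheap. Once $\mathrm{count}(b)>L$, the insertions already made pay for a split. Each node thus costs $O(\log L+\log C/\log L)$, and our choice of $L$ balances the two terms. No array of size $L$ is created before it has been paid for, so no relation between $C$ and $n$ is needed.

The same argument gives the bound of Fredman and Tarjan for nonnegative real lengths, with unit-cost additions and comparisons. Keep a single bucket, never split it, and always link in FIND-MIN. Its count is at most $m+1$, so ranks are at most $1+\log(m+1)$. The running time is then $O(m+n\log(m+2))$, which is $O(m+n\log n)$ for $n\ge2$.

We have not treated the variants that Ahuja et al. give for the semi-logarithmic model, in which operations on long integers cost more than one unit. Our links compare whole labels. It would be interesting to know whether an equally short argument works when only a few digits of a label may be read at each link.
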